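# Near-Optimal Real-Time Communication with Noisy Feedback: A Quasi-Polynomial Sequential Decomposition for Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

*Abstract*— A Markov source is sent in real time for $T$ stages over a noisy channel, with uncoded noisy feedback, to a receiver with $m$ memory states. The sequential decomposition of Mahajan and Teneketzis finds an optimal design, but has an infinite-dimensional information state and exponential complexity. For fixed alphabets and fixed $m$, we give a finite decomposition that finds a design within $\varepsilon$ per stage of the global optimum in time $\exp((\varepsilon^{-1}\log T)^{O(1)})$. The source may vary with time, and no ergodicity or positivity is assumed. The decomposition rests on a structural result: $O(\log\log T+\log(1/\varepsilon))$ bits of encoder memory suffice for this accuracy. For a fixed irreducible aperiodic source, we also bring the *total* distortion within any fixed positive constant of the optimum in time subexponential in $T$. For large $m$, the order $\log\log T$ is necessary against a prescribed receiver. If the receiver's rules must come from prescribed lists, then for large $m$ quasi-polynomial time is necessary under the exponential time hypothesis.

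## I. Problem Formulation

We study the system of Mahajan and Teneketzis [1]. It runs for $T\ge2$ stages, and all its alphabets are finite. The source $\{X_t\}$ is a Markov chain on $\mathcal X$ with arbitrary transition probabilities $\Lambda_t(x'|x)$.

At stage $t$ the encoder sends $Z_t\in\mathcal Z$ over a memoryless channel $W(y|z)$. The output $Y_t\in\mathcal Y$ is returned, uncoded, over a memoryless channel $\tilde W(\tilde y|y)$ with output $\tilde Y_t\in\tilde{\mathcal Y}$. The source and the two channel noises are independent. The receiver has a memory $M_t\in\{1,\dots,m\}$, where $m\ge2$ and $M_0=1$. The system obeys

$$Z_t=c_t(X^t,Z^{t-1},\tilde Y^{t-1}),\qquad \hat X_t=g_t(Y_t,M_{t-1}),\qquad M_t=l_t(Y_t,M_{t-1}).\tag{1}$$

A *design* is a choice of all these rules. Given a distortion function $\rho:\mathcal X\times\hat{\mathcal X}\to[0,1]$, its performance is

$$\mathcal J_T=\mathbb E\sum_{t=1}^T\rho(X_t,\hat X_t).$$

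We allow one generalization: the pair $(g_t,l_t)$ must belong to a given nonempty list $\mathcal A_t$. The problem of [1] is the case of *full lists*, in which every pair is allowed. Let $\mathcal J_T^*$ be the minimum of $\mathcal J_T$ over all admissible designs, with no restriction on the encoder.

*Problem 1:* Given the system, the horizon and $\varepsilon\in(0,1/2]$, find an *$\varepsilon$-optimal* design, that is, one with $\mathcal J_T\le\mathcal J_T^*+\varepsilon T$.

In statements about running time, the data are rational and the alphabets and $m$ are fixed. We omit a factor polynomial in the length of the input.

Theorem 3 of [1] determines an exactly optimal design through nested optimality equations; see also [2], and [3] for systems without feedback. The state of these equations is a probability measure on a space of beliefs, and the encoder's step minimizes over functions of a belief. As [1] observes, the complexity remains exponential.

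To our knowledge, no subexponential bound was known for Problem 1, even for constant $\varepsilon$. One can enumerate the $2^{O(T)}$ receiver strategies and solve a partially observed Markov decision problem (POMDP) for each. If the source forgets its past in time $\tau_{\rm c}$, periodic restarts as in [5] reduce the horizon to about $\tau_{\rm c}/\varepsilon$, and the search is exponential in that quantity.

More is known with noiseless feedback [4]–[6], because the two terminals then share a belief. Quasi-polynomial planning algorithms exist for POMDPs and for teams that share information [7]–[9]. They permit large alphabets, but need observations that are informative about the hidden state. We make no such assumption.

Our results are as follows.

1. For every source, pair of channels and choice of lists, a finite set of nested optimality equations solves Problem 1 in time $\exp((\varepsilon^{-1}\log T)^{O(1)})$ (Theorem 3). This is the main result.
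2. Against every receiver strategy, some deterministic time-varying encoder with $(\varepsilon^{-1}\log T)^{O(1)}$ states is within $\varepsilon$ per stage of the best encoder. The exponent depends only on $m$ (Theorem 2).
3. For full lists and a fixed irreducible aperiodic source, total distortion at most $\mathcal J_T^*+\delta$, with $0<\delta\le1$, is reached in time $\exp\big((T/\delta)^{(m-1)/(m+1)}\,\mathrm{polylog}(T/\delta)\big)$ (Theorem 4).
4. The power of $\log T$ in item 2 must grow without bound with $m$. Under the exponential time hypothesis, so must the power in item 1 when arbitrary lists are allowed (Theorem 5).

The main new tool is a small randomized automaton that follows a long product of stochastic matrices, even when the factors depend on the automaton's own state (Theorem 1). It uses the randomized rounding of Morris's counter [10], whose robustness to such dependence is noted in [11].

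Section II contains preliminary lemmas, and Section III the structural results. Section IV gives the decompositions and the lower bounds. Section V discusses what remains open.

## II. Some Preliminaries

Put $u:=\varepsilon^{-1}\log_2T$, so that $u\ge2$. A quantity is *moderate* if it is at most $u^c$, with $c$ depending only on $m$. Constants depending on $m$ are moderate, as are $1/\varepsilon$ and $\ln(T/\varepsilon)$. So is any fixed polynomial in moderate quantities.

Probability mass functions (PMFs) are row vectors, $e_1$ is the point mass at $1$, and $\|\cdot\|$ is the total variation distance. For nonnegative arrays, $A\approx_\eta A'$ means that $e^{-\eta}A\le A'\le e^\eta A$ entrywise.

### A. The Encoder's Belief and Its Evolution

Let $\bar W(\tilde y|z):=\sum_yW(y|z)\tilde W(\tilde y|y)$, and define

$$K^{l,z,\tilde y}(i,j):=\sum_{y:\,l(y,i)=j}\frac{W(y|z)\tilde W(\tilde y|y)}{\bar W(\tilde y|z)},\qquad r^{g,x,z}(i):=\sum_yW(y|z)\rho(x,g(y,i)).$$

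If the denominator vanishes, take $K^{l,z,\tilde y}$ to be the identity. Thus $K^{l,z,\tilde y}$ is a stochastic matrix and $r^{g,x,z}\in[0,1]^m$.

*Lemma 1:* Fix a receiver strategy and any encoder, possibly with private randomization. Put $K_t:=K^{l_t,Z_t,\tilde Y_t}$ and $B_t:=e_1K_1\cdots K_t$. Given everything the encoder knows on choosing $Z_t$, the law of $M_{t-1}$ is $B_{t-1}$ and the law of $\tilde Y_t$ is $\bar W(\cdot|Z_t)$. Hence

$$\mathcal J_T=\mathbb E\sum_{t=1}^TB_{t-1}\cdot r^{g_t,X_t,Z_t}.\tag{2}$$

*Proof.* Use induction on $t$. Given the encoder's information, $(Y_t,\tilde Y_t)$ has law $W(y|Z_t)\tilde W(\tilde y|y)$ and is independent of $M_{t-1}$. After further conditioning on $\tilde Y_t$, the variable $M_{t-1}$ still has law $B_{t-1}$ and is still independent of $Y_t$. So $M_t$ has law $B_{t-1}K_t$. The next source letter and the private randomization are conditionally independent of $M_t$. □

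The feedback therefore says nothing about the *previous* memory content, and over a whole stage the belief evolves linearly.

### B. Sensitivity to Relative Errors

Relative errors in the factors of $B_t$ are amplified only by a power of $\log T$. Bounds of this kind come from the coin problem for branching programs [12]–[14], and we do not claim the phenomenon as new. We include a proof because we need arbitrary transition probabilities. The induction on the number of states, by removing a likely state, follows that literature.

*Lemma 2:* Let $\xi_0,\dots,\xi_T$ be a $[0,1]$-valued martingale on a finite probability space. Suppose that $\xi_0$ is constant and that each $\xi_t$ takes at most $m$ values. Then

$$\mathbb E\sum_{t<T}|\xi_{t+1}-\xi_t|\le\Xi:=m!\,(8n)^m+1,\qquad n:=\lceil m\log_2(3T)\rceil .$$

In particular, $\Xi$ is moderate.

*Proof.* We prove the following claim by induction on $k$. Let a $[0,1]$-valued martingale start at time $s$ with trivial initial $\sigma$-field. Let $\tau\in[s,T]$ be a stopping time such that, for every $t>s$, $\xi_t$ takes at most $k$ values on $\{\tau>t\}$. Then

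$$\mathbb E\sum_{s\le t<\tau}|\xi_{t+1}-\xi_t|\le a_k\,\mathbb E|\xi_\tau-\xi_s|+d_k,\tag{3}$$

where $a_k=k!\,(8n)^k$ and $d_k=(3T)^k2^{-n}$. The lemma is the case $k=m$, $s=0$, $\tau=T$.

If $k=0$, then $\tau\le s+1$ and (3) is clear. Let $k\ge1$ and $\tau>s$. Let $t_1$ be the first time with $\Pr(\tau>t_1)\le1/2$, and put $\tau_1=\tau\wedge t_1$. For $s\le t<t_1$ there is a value $h_t$ with

$$\Pr(\tau>t,\ \xi_t=h_t)\ge\frac1{2k};$$

in particular $h_s=\xi_s$. Put $\sigma_0=s$. Let $\sigma_{i+1}$ be the first $t\in(\sigma_i,\tau_1)$ with $\xi_t=h_t$, or $\tau_1$ if there is none.

Define $\varphi_t(y)=\mathbb E|y-\xi_{t\wedge\tau_1}|$. This function is nondecreasing in $t$. For $t<t_1$, the function $\varphi_t(y)-|y-h_t|/(2k)$ is convex in $y$. On $\{\sigma_i<\tau_1\}$, Jensen's inequality therefore gives

$$\mathbb E\big[\varphi_{\sigma_{i+1}}(\xi_{\sigma_{i+1}})-\varphi_{\sigma_i}(\xi_{\sigma_i})\,\big|\,\mathcal F_{\sigma_i}\big]\ge\frac1{2k}\,\mathbb E\big[|\xi_{\sigma_{i+1}}-\xi_{\sigma_i}|\,\big|\,\mathcal F_{\sigma_i}\big].$$

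Summing over $i$,

$$\sum_i\mathbb E|\xi_{\sigma_{i+1}}-\xi_{\sigma_i}|\le2k\,\mathbb E\varphi_T(\xi_{\tau_1})\le4k\,\mathbb E|\xi_{\tau_1}-\xi_s|.$$

Strictly between $\sigma_i$ and $\sigma_{i+1}$ the value $h_t$ is excluded. So the claim for $k-1$ applies on each atom of $\mathcal F_{\sigma_i}$. There are at most $T$ nonempty intervals. The expected variation up to $\tau_1$ is thus at most

$$4ka_{k-1}\mathbb E|\xi_{\tau_1}-\xi_s|+Td_{k-1}.$$

Repeat the construction on each atom of $\mathcal F_{\tau_1}$ on which $\tau>\tau_1$, and continue. This gives stopping times $s=\tau_0\le\tau_1\le\dots\le\tau_n\le\tau$ with $\Pr(\tau>\tau_j)\le2^{-j}$. By optional stopping and the triangle inequality, $\mathbb E|\xi_{\tau_{j+1}}-\xi_{\tau_j}|\le2\,\mathbb E|\xi_\tau-\xi_s|$. The expected variation after $\tau_n$ is at most $T2^{-n}$. Hence the left side of (3) is at most

$$8kna_{k-1}\mathbb E|\xi_\tau-\xi_s|+2Td_{k-1}+T2^{-n},$$

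which proves (3). □

*Lemma 3:* Let $K_t\approx_\eta K'_t$, for $1\le t\le n\le T$, be $k\times k$ stochastic matrices, with $k\le m$ and $\eta\le1$. Then

$$\|e_1K_1\cdots K_n-e_1K_1'\cdots K_n'\|\le2\eta\,\Xi.$$

*Proof.* Fix $f\in[0,1]^k$. For $x\in[0,1]$ put $K_t^x=(1-x)K_t+xK_t'$, and let

$$b_t=e_1K_1^x\cdots K_t^x,\qquad \alpha_t=K^x_{t+1}\cdots K^x_nf.$$

The rows of $K_t'-K_t$ sum to zero, so

$$\frac{d}{dx}(b_n\cdot f)=\sum_{t,i,j}b_{t-1}(i)\,(K'_t-K_t)(i,j)\,\big(\alpha_t(j)-\alpha_{t-1}(i)\big).$$

Entrywise, $|K_t'-K_t|\le(e^\eta-1)K_t^x\le2\eta K_t^x$. If $I_t$ is the chain with matrices $K_t^x$ started at $1$, then $\alpha_t(I_t)$ is a martingale with at most $m$ values at each time. By Lemma 2 the derivative is at most $2\eta\Xi$ in absolute value. Integrate over $x$. □

### C. Movement of a Matrix Product

We next show that a product can move only a limited amount before one of its columns becomes nearly superfluous. Let $P$ be a positive $k\times k$ matrix with columns $p_1,\dots,p_k$, where $2\le k\le m$.

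*Definition 1:* $P$ is *$\eta$-redundant* if $p_j\approx_\eta\sum_{i\ne j}c_ip_i$ for some $j$ and some $c_i\ge0$.

*Definition 2:* Let $K$ be stochastic, and let $p_j'$ be the columns of $PK$. The *movement* $\theta(P,K)$ is the least $\theta\in[0,1]$ for which some permutation $\sigma$ satisfies

$$K(j,\sigma(j))\ge e^{-\theta}\quad\text{and}\quad p'_{\sigma(j)}\le e^\theta p_j\qquad\text{for all }j.\tag{4}$$

If there is no such $\theta$, the movement is $1$.

*Lemma 4:* Let $\eta,\zeta\in(0,1]$. Let $P_0,\dots,P_n$ have entries in $[\zeta,1]$, with $P_t=P_{t-1}K_t$ and $K_t$ stochastic. If none of $P_0,\dots,P_{n-1}$ is $\eta$-redundant, then

$$\sum_{t=1}^n\theta(P_{t-1},K_t)\le\Theta,$$

where $\Theta$ is a polynomial in $1/\eta$ and $\ln(1/\zeta)$ that depends only on $m$.

*Proof.* A *test* is a pair $(a,b)$ of vectors whose entries are integer powers of $e^{\eta/8}$ lying in $[1/k,3/\zeta]$. Put $\ell=\ln(3k/\zeta)$. There are at most $(1+8\ell/\eta)^{2k}$ tests. For each, define

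$$R_{a,b}(P)=\max_j\ln\frac{a\cdot p_j}{b\cdot p_j}\in[-\ell,\ell].$$

Every column of $P_t$ is a nonnegative combination of columns of $P_{t-1}$, so $R_{a,b}(P_t)$ is nonincreasing in $t$. Let $\delta_t$ be its decrease at step $t$, summed over all tests. Then

$$\sum_t\delta_t\le2\ell\,(1+8\ell/\eta)^{2k}.\tag{5}$$

*Each column is singled out by a test.* Fix $P=P_{t-1}$ and $j$. The compact box $\{x:x\approx_\eta p_j\}$ misses the closed cone generated by the other columns. So there is a vector $f$ with $f\cdot p_i\le0$ for $i\neq j$, and $f\cdot x>0$ on the box. In terms of positive and negative parts, the latter says that $e^{-\eta}f^+\cdot p_j>e^\eta f^-\cdot p_j$.

Scale $f$ so that $f^+\cdot p_j=1$. Put $w(r)=1/(kp_j(r))$, $a=f^++w$ and $b=f^-+w$. Then $a\cdot p_i\le b\cdot p_i$ for $i\ne j$, while

$$\frac{a\cdot p_j}{b\cdot p_j}\ge\frac2{1+e^{-2\eta}}=\frac{e^\eta}{\cosh\eta}\ge e^{\eta/2}.$$

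The entries of $a$ and $b$ lie in $[1/k,2/\zeta]$. Round them up to powers of $e^{\eta/8}$. This gives a test in which the log-ratio of column $j$ exceeds that of every other column by at least $\eta/4$. It also satisfies

$$b\cdot p_j\le3,\qquad b(r)p_j(r)\ge1/k\quad\text{for all }r.\tag{6}$$

*A small decrease forces a near-permutation.* Write $K=K_t$ and $P'=P_t$. Let $\sigma(j)$ be a column attaining $R_{a,b}(P')$ for the test just constructed. Write

$$p'_{\sigma(j)}=K(j,\sigma(j))\,p_j+o,\qquad \omega=\frac{b\cdot o}{b\cdot p'_{\sigma(j)}},$$

where $o$ is the contribution of the other columns. The margin $\eta/4$ gives

$$e^{-\delta_t}\le1-\omega+\omega e^{-\eta/4}\le1-\omega\eta/8,$$

so $\omega\le8\delta_t/\eta$. Put $\beta_t=48k\delta_t/\eta$, and suppose that $\beta_t<1$. Then $\omega\le1/2$, and (6) gives, for every $r$,

$$b(r)o(r)\le b\cdot o\le2\omega K(j,\sigma(j))\,b\cdot p_j\le6k\omega K(j,\sigma(j))\,b(r)p_j(r).$$

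Therefore

$$p'_{\sigma(j)}\le(1+\beta_t)K(j,\sigma(j))\,p_j.\tag{7}$$

Column $j$ supplies more than half of column $\sigma(j)$. Hence $\sigma$ is injective, and so it is a permutation.

*Summation.* Put $H(P)=\sum_j\ln p_j(1)$, which lies in $[-k\ln(1/\zeta),0]$. By (7),

$$0\le-\sum_j\ln K(j,\sigma(j))\le H(P)-H(P')+k\beta_t.$$

Also $p'_{\sigma(j)}\le e^{\beta_t}p_j$. Consequently

$$\theta(P_{t-1},K_t)\le H(P_{t-1})-H(P_t)+\big(k+1+k\ln(1/\zeta)\big)\beta_t.$$

This also holds when $\beta_t\ge1$, because the right side is then at least $1$. Sum over $t$ and use (5). □

## III. Structural Results

### A. Tracking the Belief with Few States

*Definition 3:* A *tracker of order $k$* has a finite state set, an initial state $S_0$, and a PMF $\hat b(s)$ on $\{1,\dots,k\}$ attached to each state $s$. At stage $t$ it receives a $k\times k$ stochastic matrix $K_t$. Conditionally on everything that has happened so far, it then draws $S_t$ from a law that depends only on $(S_{t-1},K_t)$. The inputs may be random and may depend in any way on the past, including $S_0,\dots,S_{t-1}$.

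*Theorem 1:* There is a constant $c_m$, depending only on $m$, such that for all $T$ and $\varepsilon$ some tracker of order $m$ with at most $u^{c_m}$ states satisfies, for all inputs,

$$\mathbb E\max_{0\le t\le T}\|\hat b(S_t)-e_1K_1\cdots K_t\|\le\varepsilon/4.$$

*Proof.* Put $\varepsilon'=\varepsilon/(8m)$. By induction on $k\le m$, we construct a tracker of order $k$ with a moderate number of states whose maximal error exceeds $k\varepsilon'$ with probability at most $k\varepsilon'$. The case $k=m$ gives the theorem. For $k=1$, one state suffices. Let $k\ge2$.

*Parameters.* Set

$$\zeta=\frac{\varepsilon'}{2mT},\qquad\eta=\frac{\varepsilon'}{32\,\Xi},\qquad\lambda=\frac{(2m+3)\Theta+\ln(6m^2T/\varepsilon')}{\eta},\qquad q=\lambda^{-2},$$

where $\Theta$ is given by Lemma 4. The numbers $\ln(1/\zeta)$, $1/\eta$, $\Theta$ and $\lambda$ are moderate.

Replace each input by the stochastic matrix $\bar K_t(i,j)=(1-k\zeta)K_t(i,j)+\zeta$. This changes $e_1K_1\cdots K_t$ by at most $k\zeta T\le\varepsilon'/2$. Every nonempty product of the $\bar K_t$ has entries in $[\zeta,1]$.

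To *round* $x>0$, replace $\ln x$ at random by one of the two adjacent multiples of $q$, preserving its mean. This multiplies $x$ by $e^\chi$, where

$$\mathbb E\chi=0,\qquad|\chi|\le q,\qquad\mathbb E\chi^2\le q\,\operatorname{dist}(\ln x,q\mathbb Z).\tag{8}$$

Let $\mathbb G=e^{q\mathbb Z}\cap[\zeta/2,2]$, a set of moderate size. Write $\langle A\rangle$ for the matrix $A$ with its rows normalized to sum to one.

*Factoring a redundant matrix.* Let $\hat P\in\mathbb G^{k\times k}$ be $3\eta$-redundant. Replace the redundant column by the corresponding combination of the others, obtaining $\tilde P\approx_{3\eta}\hat P$. Then $\tilde P=\hat P_-C$, where $\hat P_-$ consists of the other $k-1$ columns and $C$ is nonnegative with no zero row.

Write $C=\operatorname{diag}(c)D$ with $D$ stochastic, and put $A=\langle\hat P_-\operatorname{diag}(c)\rangle$. Then

$$\langle\tilde P\rangle=AD,\tag{9}$$

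where $A$ and $D$ are stochastic, of sizes $k\times(k-1)$ and $(k-1)\times k$. Fix one such factorization $A(\hat P),D(\hat P)$ for each such $\hat P$.

*Construction.* The tracker divides time into blocks. It stores:

- the state $S'$ of a tracker of order $k-1$;
- a $(k-1)\times k$ matrix $D$, which initially has all rows equal to $e_1$;
- a matrix $\hat P$, which is the identity at the start of each block.

On input $K_t$, it replaces $\hat P$ by $\hat P\bar K_t$ and rounds every entry. If an entry falls outside $\mathbb G$, it enters an absorbing failure state with an arbitrary output. Otherwise, if $\hat P$ is $3\eta$-redundant, the block ends. The tracker then feeds $D\,A(\hat P)$ to the tracker of order $k-1$, replaces $D$ by $D(\hat P)$, and resets $\hat P$ to the identity. Its output is

$$\hat b'(S')\,D\,\langle\hat P\rangle,$$

where $\hat b'$ is the output map of the smaller tracker. If that tracker has $N'$ states, the new one has at most $N'(|\mathbb G|^{k^2}+1)^2+1$, which is moderate.

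*Rounding is accurate within a block.* Let $P_t$ be the exact product of the matrices $\bar K$ in the current block, up to stage $t$. Let $\hat P_t$ be the stored matrix just after rounding. Call stage $t$ *inaccurate* if $\hat P_t\approx_\eta P_t$ fails. The failure state can be entered only at an inaccurate stage.

Condition on a past in which a block starts at stage $s$. Let $\nu\geq s$ be the first stage that ends the block, is inaccurate, or equals $T$. For $s\le t<\nu$, the matrix $P_t$ is not $\eta$-redundant, since otherwise $\hat P_t$ would be $3\eta$-redundant. With $\theta_t=\theta(P_{t-1},\bar K_t)$, Lemma 4 gives, on every sample path,

$$\sum_{s<t\le\nu}\theta_t\le\Theta.\tag{10}$$

Let $\psi(x)=x^\lambda+x^{-\lambda}$, a convex function, and put

$$\Phi_t=\sum_{r,j}\psi\big(\hat P_t(r,j)/P_t(r,j)\big).$$

Since $\lambda q\le1$, we have $\Phi_s\le6k^2$.

Consider a stage $s<t\le\nu$. Before rounding, the ratio in position $(r,j)$ is an average of the previous ratios in row $r$, with weights

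$$w_r(i,j)=\frac{P_{t-1}(r,i)\bar K_t(i,j)}{P_t(r,j)}.$$

If $\theta_t<1$, then (4) gives $w_r(i,\sigma(i))\ge1-2\theta_t$. All other weights are then at most $2\theta_t$, so $\sum_jw_r(i,j)\le1+2k\theta_t$. This bound is trivial if $\theta_t=1$. By convexity, the potential before rounding is at most $(1+2k\theta_t)\Phi_{t-1}$.

If $\theta_t<1$, then (4) and $\hat P_{t-1}\approx_\eta P_{t-1}$ also give

$$e^{-\theta_t}\le\frac{(\hat P_{t-1}\bar K_t)(r,\sigma(i))}{\hat P_{t-1}(r,i)}\le1+e^{2\eta}(e^{\theta_t}-e^{-\theta_t})\le1+3\theta_t.$$

So the logarithm of each entry to be rounded is within $3\theta_t$ of $q\mathbb Z$. This too is trivial if $\theta_t=1$. By (8) and $\lambda q\le1$,

$$\mathbb Ee^{\pm\lambda\chi}\le1+\lambda^2\mathbb E\chi^2\le1+3\theta_t.$$

Combining the two estimates,

$$\mathbb E[\Phi_t\mid\text{the past and }K_t]\le e^{(2k+3)\theta_t}\Phi_{t-1}.$$

The number $\theta_t$ is determined before the rounding at stage $t$. Hence $\Phi_t\exp(-(2k+3)\sum_{s<i\le t}\theta_i)$, stopped at $\nu$, is a supermartingale. By (10), $\mathbb E\Phi_\nu\le6k^2e^{(2k+3)\Theta}$.

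If stage $\nu$ is inaccurate, then $\Phi_\nu\ge e^{\lambda\eta}$. By Markov's inequality and the choice of $\lambda$, this has probability at most $\varepsilon'/T$. Summing over $s$, with probability at least $1-\varepsilon'$ no stage is inaccurate.

*Errors across blocks.* Suppose that no stage is inaccurate. For each completed block, the matrix $\tilde P$ and the exact block product $P$ satisfy $\tilde P\approx_{4\eta}P$. Hence $\langle\tilde P\rangle\approx_{8\eta}P$. For the current block, $\langle\hat P\rangle\approx_{2\eta}P$.

Let $A_i,D_i$, for $1\le i\le n$, be the factors of the completed blocks, and let $D_0$ be the initial matrix. By (9) and $e_1D_0=e_1$,

$$e_1(D_0A_1)\cdots(D_{n-1}A_n)\,D_n\langle\hat P\rangle=e_1\langle\tilde P_1\rangle\cdots\langle\tilde P_n\rangle\langle\hat P\rangle.$$

By Lemma 3, the right side is within $16\eta\Xi=\varepsilon'/2$ of $e_1\bar K_1\cdots\bar K_t$.

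The matrices $D_{i-1}A_i$ are the inputs of the smaller tracker. They are admissible under Definition 3, and we may pad them with identity matrices to length $T$. Except with probability $(k-1)\varepsilon'$, that tracker's error is always at most $(k-1)\varepsilon'$. Multiplication by the stochastic matrix $D_n\langle\hat P\rangle$ does not increase this error.

Outside an event of probability at most $k\varepsilon'$, the total error is therefore at most $(k-1)\varepsilon'+\varepsilon'/2+\varepsilon'/2=k\varepsilon'$ at every stage. □

### B. Structure of Near-Optimal Real-Time Encoders

An *$N$-state encoder* is a deterministic encoder of the form

$$Z_t=c_t(X_t,S_{t-1}),\qquad S_t=f_t(S_{t-1},Z_t,\tilde Y_t),\qquad S_t\in\{1,\dots,N\},\quad S_0=1.\tag{11}$$

From now on, $N:=\lceil u^{c_m}\rceil$.

*Theorem 2:* For every source, pair of channels and receiver strategy, some $N$-state encoder has total distortion within $\varepsilon T/2$ of that of the best unrestricted encoder.

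*Proof.* Let the encoder run the tracker of Theorem 1 on the matrices $K_t$ of Lemma 1. Define $\hat{\mathcal J}$ by replacing $B_{t-1}$ in (2) with $\hat b(S_{t-1})$. By Lemma 1 and Theorem 1,

$$|\hat{\mathcal J}-\mathcal J_T|\le\varepsilon T/4$$

for every encoder, including one that uses the tracker's states.

By Lemma 1, given the encoder's information, the law of $(X_{t+1},S_t)$ depends only on $(X_t,S_{t-1},Z_t)$ and $t$. So minimizing $\hat{\mathcal J}$ is a finite Markov decision problem, and some rule $Z_t=c_t(X_t,S_{t-1})$ is optimal for it. The true distortion of this rule is within $\varepsilon T/2$ of that of the best encoder.

Generate the tracker's transitions from independent uniform variables $U_1,\dots,U_T$, independent of the source and the channels. For some realization of these variables, the conditional expected distortion is at most its mean. Fixing that realization gives an encoder of the form (11). □

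## IV. Determining Globally Near-Optimal Communication Strategies

### A. A Finite Set of Optimality Equations

As in [1] and [15], we use an unconditional law as the information state. Theorem 2 lets us take this law on a small finite set.

*Definition 4:* For a design with an $N$-state encoder, let $\pi_t$ be the joint PMF of $(X_t,S_{t-1},M_{t-1})$. It has $d:=|\mathcal X|Nm$ coordinates.

Let $\mathcal D_t$ be the finite set of quadruples $a=(c,f,g,l)$, with $c,f$ as in (11) and $(g,l)\in\mathcal A_t$. Writing $z=c(x,s)$, define

$$Q_t(a)\big((x,s,i),(x',s',i')\big)=\Lambda_t(x'|x)\sum_{\tilde y:\,f(s,z,\tilde y)=s'}\bar W(\tilde y|z)K^{l,z,\tilde y}(i,i'),$$

$$\bar\rho(a)(x,s,i)=r^{g,x,z}(i).$$

The choice of $\Lambda_T$ is immaterial. The matrix $Q_t(a)$ is stochastic, and the system equations give

$$\pi_{t+1}=\pi_tQ_t(a_t),\qquad\mathcal J_T=\sum_{t=1}^T\pi_t\cdot\bar\rho(a_t).\tag{12}$$

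Put $h=\lceil2Td/\varepsilon\rceil$, and let $\lfloor\cdot\rfloor_h$ round each coordinate down to a multiple of $1/h$. Let $\Pi_h$ be the set of nonnegative $d$-vectors with such coordinates and with sum at most one.

*Theorem 3:* Consider Problem 1 with any source, channels and lists. For $\pi\in\Pi_h$, put $V_{T+1}(\pi)=0$ and

$$V_t(\pi)=\min_{a\in\mathcal D_t}\Big\{\pi\cdot\bar\rho(a)+V_{t+1}\big(\lfloor\pi Q_t(a)\rfloor_h\big)\Big\},\qquad t=T,\dots,1.\tag{13}$$

Following the minimizers forward from $\lfloor\pi_1\rfloor_h$ gives an $\varepsilon$-optimal design, and

$$\big|V_1(\lfloor\pi_1\rfloor_h)-\mathcal J_T^*\big|\le\varepsilon T/2.$$

For fixed alphabets and fixed $m$, the equations are solved in time

$$\exp\Big(O\big((\varepsilon^{-1}\log_2T)^{c_m+1}\big)\Big).$$

*Proof.* Fix $a_1,\dots,a_T$. Put $\hat\pi_1=\lfloor\pi_1\rfloor_h$ and $\hat\pi_{t+1}=\lfloor\hat\pi_tQ_t(a_t)\rfloor_h$. By induction, $\hat\pi_t\le\pi_t$ entrywise, and the missing mass is at most $td/h$. By (12),

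$$0\le\mathcal J_T-\sum_t\hat\pi_t\cdot\bar\rho(a_t)\le T^2d/h\le\varepsilon T/2.\tag{14}$$

Equation (13) is the dynamic program that minimizes the sum in (14). Apply Theorem 2 to the receiver of a globally optimal design. Together with (14), this gives $V_1(\hat\pi_1)\le\mathcal J_T^*+\varepsilon T/2$. For the design produced by (13), inequality (14) gives

$$\mathcal J_T^*\le\mathcal J_T\le V_1(\hat\pi_1)+\varepsilon T/2.$$

Both accuracy claims follow.

Finally, $|\Pi_h|\le(h+1)^d$ and

$$|\mathcal D_t|\le|\mathcal Z|^{|\mathcal X|N}\,N^{N|\mathcal Z||\tilde{\mathcal Y}|}\,(m|\hat{\mathcal X}|)^{m|\mathcal Y|}.$$

The numbers $\log h$, $\log N$ and $\log T$ are all $O(u)$. So the running time is $\exp(O(Nu))$. □

### B. High Accuracy for Sources That Forget

Theorem 3 is useful when $\varepsilon$ is not very small. We now treat errors of order $1/T$ per stage. Throughout this subsection the lists are full.

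*Definition 5:* The source has *coupling time* $\tau_{\rm c}\ge1$ if, from every stage and every pair of letters, two copies of the source admit a Markovian coupling in which they differ at no more than $\tau_{\rm c}$ stages on average. Here "Markovian" means that the pair is a Markov chain, and each coordinate moves according to $\Lambda_t$ given the joint past.

One can always take $\tau_{\rm c}=T$. A time-invariant irreducible aperiodic source has a coupling time independent of $T$: run the copies independently until they meet, and together afterwards.

Let $v_t$ be the least expected distortion over stages $t,\dots,T$, minimized over all designs started at stage $t$ and all known starting values $(X_t,M_{t-1})=(x,i)$. Fix an optimal design for the whole horizon, and let $\mathcal J_{[t]}$ be its expected distortion over these stages. The next lemma adapts the simulation argument of [5].

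*Lemma 5:* $\mathcal J_{[t]}\le v_t+\tau_{\rm c}$.

*Proof.* At stage $t$, switch to a design that attains $v_t$ from $(x,i)$. The receiver acts as though its memory were $i$. The encoder uses the coupling to generate, causally, a copy of the source started at $x$, and encodes that copy. The remaining distortion is at most $v_t+\tau_{\rm c}$, and the earlier stages are unaffected. The encoder's randomization can be fixed without increasing the distortion. Optimality of the original design gives the claim. □

*Corollary 1:* Let the source be stationary and time-invariant, with coupling time $\tau_{\rm c}$ for every horizon, and let the lists be full. Repeat periodically the design of Theorem 3 for $T=\lceil\tau_{\rm c}/\varepsilon\rceil$. Its long-run average distortion is within $2\varepsilon$ of the infinite-horizon optimum for $m$-state receivers. For fixed $\varepsilon$, the design time is quasi-polynomial in $\tau_{\rm c}$.

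*Proof.* Conditionally on the entire past, any design has expected distortion at least $v_1$ in each block of $T$ stages. By Lemma 5 with $t=1$, the repeated design has at most $v_1+\tau_{\rm c}+\varepsilon T$ per block. □

The next lemma is a relative-error form of Dudley's approximation of convex bodies [16].

*Lemma 6:* Let $\Gamma\subset[0,2T]^m$ be finite and nonempty, and let $0<\kappa\le1$. There is a subset $\Gamma'$ of size $O\big(\kappa^{-(m-1)/2}\log^{m+1}(T/\kappa)\big)$ such that, for every PMF $b$,

$$\min_{\alpha\in\Gamma'}b\cdot\alpha\le(1+\kappa)\min_{\alpha\in\Gamma}b\cdot\alpha+\kappa.$$

*Proof.* Put $\zeta=\kappa/(8mT)$. Adding $\zeta$ to every coordinate of $b$ raises each $b\cdot\alpha$ by at most $\kappa/4$. So it suffices to prove the inequality, with additive term $\kappa/2$, for $b\in[\zeta,2]^m$.

Let $F(b)=\min_\Gamma b\cdot\alpha$, and let $\alpha(b)$ be a minimizer. Classify $b$ by the powers of two $s_1,\dots,s_m,\phi$ for which

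$$s_i\le b_i<2s_i,\qquad\phi\le F(b)+\tfrac12<2\phi.$$

There are $O(\log^{m+1}(T/\kappa))$ classes. Within a class put

$$x_i=\frac{b_i/s_i}{b_1/s_1}\in[\tfrac12,2],\qquad y_i=\frac{s_i\alpha_i(b)}\phi\in[0,2].$$

Let $b'$ be another member of the class, with vectors $x',y'$. Optimality of $\alpha(b')$ gives $x'\cdot(y-y')\ge0$. Since $x_1=x_1'=1$,

$$x\cdot(y'-y)\le(x-x')\cdot(y'-y)\le\frac14\sum_{i\ge2}\big((x_i-y_i)-(x_i'-y_i')\big)^2.$$

Divide $[-2,2]^{m-1}$ into cubes of side at most $\sqrt{\kappa/m}$. For each class and each cube containing some point $(x_i'-y_i')_{i\ge2}$ of that class, keep one corresponding vector $\alpha(b')$. If $b$ has the same class and cube, then

$$b\cdot\alpha(b')-F(b)=\phi\,\frac{b_1}{s_1}\,x\cdot(y'-y)\le\kappa\phi\le\kappa F(b)+\kappa/2.\qquad\square$$

*Theorem 4:* Let the alphabets and $m$ be fixed, let the lists be full, and let a coupling time $\tau_{\rm c}\le T$ be given. For $0<\delta\le1$, a design with $\mathcal J_T\le\mathcal J_T^*+\delta$ can be found in time

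$$\exp\Big(O\big((\tau_{\rm c}T/\delta)^{\frac{m-1}{m+1}}\log^{m+2}(T/\delta)\big)\Big).$$

*Proof.* We work backward with cost vectors, as in [17]. A *family* $\Gamma$ assigns to each source letter $x$ a nonempty set $\Gamma(x)\subset[0,2T]^m$ of vectors whose entries are multiples of $\gamma:=\delta/(4T)$. There are $(T/\delta)^{O(1)}$ such vectors.

The *backup* of $\Gamma$ at stage $t$ under $(g,l)$ assigns to $x$ all the vectors

$$r^{g,x,z}+\sum_{\tilde y,x'}\bar W(\tilde y|z)\Lambda_t(x'|x)K^{l,z,\tilde y}\alpha_{\tilde y,x'},\qquad z\in\mathcal Z,\quad\alpha_{\tilde y,x'}\in\Gamma(x'),\tag{15}$$

with entries rounded up to multiples of $\gamma$. A backup takes time polynomial in $T/\delta$.

Start from the zero family at stage $T+1$ and perform backups, discarding vectors at will. The entries stay at most $T(1+\gamma)\le2T$. Each surviving vector describes an encoder, which sends the symbol $z$ of (15) and moves to the vector $\alpha_{\tilde Y_t,X_{t+1}}$.

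By backward induction, entry $i$ of a vector in $\Gamma(x)$ at stage $t$ is an upper bound on that encoder's remaining distortion from $(x,i)$. In particular, every entry is at least $v_t$. At stage $1$ we obtain a design with

$$\mathcal J_T\le\mathbb E\min_{\alpha\in\Gamma(X_1)}\alpha(1).\tag{16}$$

Let $B_t^*$ be the beliefs under the fixed optimal design, and define

$$E_t(\Gamma)=\mathbb E\min_{\alpha\in\Gamma(X_t)}B^*_{t-1}\cdot\alpha-\mathcal J_{[t]}+\tau_{\rm c}+1.$$

For the zero family at stage $T+1$, this equals $\tau_{\rm c}+1$. We use two facts about it.

- A backup under the optimal receiver's rule increases $E$ by at most $\gamma$. To see this, take in (15) the optimal encoder's symbol, and the best vector for each successor belief and source letter.
- Pruning each set $\Gamma(x)-v_t\mathbf 1$ by Lemma 6 replaces $E$ by at most $(1+\kappa)E$. Indeed, the increase is at most $\kappa(\mathbb E\min_\alpha B_{t-1}^*\cdot\alpha-v_t+1)$, which is at most $\kappa E$ by Lemma 5.

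Put $\mu=\tau_{\rm c}T/\delta$ and $L=\lceil\mu^{(m-1)/(m+1)}\rceil$. If $L\ge T$, enumerate all receiver strategies and do not prune. The error is at most $T\gamma$, and the time bound holds.

Otherwise put $\kappa=L/(24\mu)$, and prune only at the *checkpoints* $1,1+L,1+2L,\dots$. Their number $n$ is at most $2T/L$, so $\kappa n\le\delta/(12\tau_{\rm c})$. Along the optimal receiver we end with

$$E_1\le(1+\kappa)^n(\tau_{\rm c}+1+\delta/4)\le\tau_{\rm c}+1+\delta.$$

The right side of (16) is then at most $\mathcal J_T^*+\delta$.

It remains to find such a family without knowing the optimal receiver. Call a family *sparse* if each of its sets obeys the size bound of Lemma 6, which here is $O(L\log^{m+1}(T/\delta))$. There are $\exp(O(L\log^{m+2}(T/\delta)))$ sparse families.

Mark the zero family at $T+1$, and proceed backward through the checkpoints. From each marked family, try all $2^{O(L)}$ sequences of receiver rules back to the preceding checkpoint, and mark every sparse subfamily of each result. At stage $1$, choose the marked family that minimizes the right side of (16), and trace back its design. The pruned families constructed above are all marked, so this design has the required accuracy. □

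### C. Limits on Further Improvement

We use two published results.

First, fix an integer $D\ge2$. For small $\beta>0$ there is an explicit read-once monotone AND/OR formula of depth $D$ and size $\exp(O(\beta^{-1/(D-1)}))$ with the following property. On independent bits of mean $(1+\beta)/2$ it accepts with probability at least $0.9$, and on independent bits of mean $(1-\beta)/2$ with probability at most $0.1$. This is due to [18], [19]; see [20, Sec. 2] for this formulation.

Second, the exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [21].

*Theorem 5:* For every $c\ge1$ there are a memory size $m$ and a fixed source, pair of channels and distortion function with the following properties.

(a) For infinitely many $T$, there is a receiver strategy against which every encoder (11) with at most $(\log_2T)^c$ states has distortion at least $2T/5$ above that of the best encoder.

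(b) Under ETH, no deterministic algorithm finds a $1/10$-optimal design, for all horizons and all lists, in time $2^{O((\log T)^c)}$.

*Proof.* The source has one letter, $\mathcal Z=\hat{\mathcal X}=\{0,1\}$, and $\rho(x,\hat x)=\hat x$. The forward channel delivers $Z_t$ together with two independent fair bits, called *public* and *hidden*. The backward channel returns only the public bit.

With three states, the receiver can compare two integers whose bits arrive in order of decreasing significance. By comparing hidden bits with a prescribed integer, it can also toss a coin of any prescribed dyadic bias.

Take a 3-CNF formula with clauses $0,\dots,n-1$. By repeating clauses, assume that $n=2^k\ge2$. Put $\beta=1/(4n^3)$. The lists prescribe the following *round*.

1. For $k$ stages, the public bits form a uniform integer $I\in\{0,\dots,n-1\}$, and the hidden bits form another, $I'$. The receiver stores $A=\mathbf 1\{I'<I\}$. Thus $\Pr(A=1\mid I)=I/n$.
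2. Each variable of the formula then has a period. At its first stage, the list has two rules, which store the truth value $0$ or $1$. All other lists are singletons.
3. The rest of the period has slots $j=0,\dots,n-1$. The encoder may *claim* a slot by sending $1$ at its first stage. Only the first claim of the round counts, and a round without a claim is lost.
4. After a claim in slot $j$, the receiver uses $3k+3$ fresh hidden bits to declare the round won with probability
$$w_0-\frac14\Big(A-\frac jn\Big)^2+\frac\chi{4n^2}.$$
Here $\chi=1$ if the stored value of the current variable satisfies clause $j$, and $\chi=0$ otherwise.

Choose $w_0$ so that

$$w(I):=w_0+\frac1{4n^2}-\frac14\cdot\frac In\Big(1-\frac In\Big)$$

has mean $(1+\beta)/2$. The probabilities in step 4 then lie in $(0,1)$ and are multiples of $1/(8n^3)$. A round uses $O(1)$ receiver states and $n^{O(1)}$ stages.

The encoder never sees a hidden bit. Given the past before the round and all public bits of the round, its claim therefore wins with probability

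$$w(I)-\frac{(I-j)^2+1-\chi}{4n^2}.$$

Call a claim *valid* if $j=I$ and $\chi=1$. Always making a valid claim gives winning probability $(1+\beta)/2$. An invalid or absent claim loses at least $1/(4n^2)$. So if a valid claim is missed with probability at least $1/n$, the winning probability is at most $(1-\beta)/2$.

Put $D=\lceil3c\rceil+2$. Play one round for each leaf of the depth-$D$ formula above, in leaf order. The receiver evaluates that formula with $D$ further bits, so $m$ depends only on $c$. Let these rounds occupy the first $T/2$ stages, during which the output is $0$. In the remaining stages the output is $1$ exactly when the formula rejects. Then

$$\mathcal J_T=\frac T2\Pr(\text{reject}),\qquad(\log T)^c=O\big(n^{3c/(D-1)}\big)=o(n).$$

If all claims are valid, the outcomes are independent and $\mathcal J_T\le0.05\,T$. Suppose instead that in every round, conditionally on the past, a valid claim is missed with probability at least $1/n$. The outcomes are then stochastically dominated by independent bits of mean $(1-\beta)/2$. By monotonicity, $\mathcal J_T\ge0.45\,T$.

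For (a), fix a satisfiable formula and a receiver that always stores a satisfying assignment. An unrestricted encoder can always claim validly. For an encoder with at most $n/2$ states, the claimed index is a function of its state after step 1 and of later public bits. Those bits are independent of $I$, so the index equals $I$ with probability at most $1/2$. Since $(\log_2T)^c\le n/2$ for large $n$, (a) follows.

For (b), if the 3-CNF formula is satisfiable, every $1/10$-optimal design has $\mathcal J_T\le0.15\,T$. Its receiver must store a satisfying assignment in some round. Otherwise each round would have an unsatisfied clause, and a valid claim would be missed with probability at least $1/n$. So checking the assignments in the returned design decides satisfiability. The instance is built in time $2^{o(n)}$, and the assumed algorithm would run in time $2^{o(n)}$, contradicting ETH. □

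## V. Discussion and Conclusion

The decomposition of [1] carries the law of the encoder's exact belief about the receiver. With uncoded feedback, that belief is a product of stochastic matrices. For fixed memory size and accuracy, polylogarithmically many states can follow it. The information state then has polylogarithmically many coordinates, and for fixed alphabets the joint design takes quasi-polynomial time.

These gains require a positive tolerance, and we do not claim a faster method for the exact optimum. The exponent $c_m$ given by our proof is large, so Theorem 3 is a complexity bound and not yet a practical algorithm. Lemma 1 uses uncoded feedback. It fails in general if the receiver chooses the backward input as a function of its memory.

The lower bounds also have a limited scope. Theorem 5(a) concerns a prescribed receiver, and Theorem 5(b) uses restricted lists. We do not know whether Problem 1 with full lists can be solved in time polynomial in $T$ for every fixed $\varepsilon$. Under ETH, such an algorithm would have to exploit the receiver's freedom to use every rule.
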